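# The Price of Convergence in Performative Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model influences its own training data, the standard convergence guarantee for retraining requires a smooth, strongly convex loss and a weak influence. Otherwise, a learner can force convergence by fitting the data less closely. We ask how much accuracy this costs, and call the answer the *price of convergence*.

We consider all retraining procedures, with any memory and randomness, whose limit does not depend on their initial history. For convex Lipschitz losses with $d$ parameters and $\varepsilon$-sensitive distribution maps, the worst-case price is $\Theta(\min\{\sqrt d\,\varepsilon,\sqrt\varepsilon\})$. The hinge loss attains it. We also determine how smoothness and strong convexity lower the price.

The dimension-free rate comes from a surrogate loss that is smooth in the data and remains convex in the parameters. For general losses, a training rule with this rate needs exponentially many loss evaluations.

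## 1 Introduction

Models are often trained on data that their predecessors have shaped. Perdomo, Zrnic, Mendler-Dünner and Hardt [16] formalized this feedback as *performative prediction*. They proved that repeated risk minimization converges to a unique model if the loss is smooth, the loss is strongly convex, and the feedback is weak. They also showed that it can fail when any one of these conditions is removed.

Take a lender that refits a linear classifier with the hinge loss every month. The loss is neither smooth nor strongly convex, so the guarantee does not apply, however weakly applicants react. The classifier may alternate between two models forever. It may also settle on a model that depends on one unusual month long ago.

These failures concern a learner who minimizes the given loss exactly. The lender could instead regularize, change the loss, pool old data, or take small gradient steps. A lender who ignores the data altogether converges at once. So convergence is always available, and the question is what it costs. How accurate can a procedure be if it must converge under every weak feedback? Does memory help? Which of the three conditions can a better algorithm do without?

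### 1.1 Our contributions

Deploying parameters $\theta$ produces data from a distribution $\mathcal D(\theta)$. The map $\mathcal D$ is *$\varepsilon$-sensitive* if it is $\varepsilon$-Lipschitz in Wasserstein distance. We require a procedure to converge for every such map, to a limit that does not depend on finitely many initial datasets. The price of convergence is the smallest excess risk that such a procedure can guarantee at its limit.

Our first result removes the dynamics from the problem.

**Theorem 1.1 (Informal).** *For every Lipschitz loss, the price of convergence equals the best excess risk of a $(1/\varepsilon)$-Lipschitz map from distributions to models. Memory and randomness do not lower it.*

Our main result evaluates the price.

**Theorem 1.2 (Informal).** *For Lipschitz, $\gamma$-strongly convex, $\beta$-smooth losses with $d$ parameters, the worst-case price is zero exactly when $\varepsilon\le\gamma/\beta$. For $\varepsilon\ge2\gamma/\beta$ it equals, up to universal constants,*
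$$\min\Big\{b\varepsilon,\ \frac{b^2\varepsilon^2}{\gamma}\Big\},\qquad b=\min\Big\{\beta,\ \sqrt d,\ \frac1{\sqrt\varepsilon}\Big\}.$$
*This includes merely convex losses ($\gamma=0$) and nonsmooth losses ($\beta=\infty$).*

A nonsmooth loss thus behaves as though its smoothness were $\min\{\sqrt d,1/\sqrt\varepsilon\}$. The price tends to zero with $\varepsilon$, uniformly in the dimension, without smoothness or strong convexity. Without convexity, it need not tend to zero at all.

We complement this in three ways. The same rates hold for the excess performative risk. Training rules that evaluate the loss only polynomially often must pay $\min\{1,\sqrt d\,\varepsilon\}$. Finally, for support vector machines we find the price of both exact and approximate convergence.

### 1.2 Related work

**Convergence of retraining.** The threshold $\gamma/\beta$ is sharp for repeated risk minimization [16] and for repeated gradient descent [15]. Khorsandi et al. [12] prove lower bounds on convergence rates, including for methods that reuse past data. These results concern specified algorithms. Our lower bounds cover all procedures and concern the quality of the limit.

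**Regularization.** The closest result is Proposition E.1 of [16]. For smooth convex losses, it shows that a ridge penalty gives convergence with excess performative risk $O(\sqrt\varepsilon)$. We show that the optimal order for these losses is $\varepsilon$, attained by a smaller penalty. The order $\sqrt\varepsilon$ is attainable with no smoothness, and is then optimal in high dimension. Kabra and Patel [11] and Hardt [10] study regularized retraining under structured response models.

**Computing stable solutions.** Anagnostides et al. [2] show that finding a stable point is PPAD-hard slightly above the threshold. They note that regularizing to restore contraction can destroy meaningful equilibria, a loss that our results quantify. Farina and Perdomo [9] obtain stable *mixtures* from no-regret algorithms, with no sensitivity assumption. Their guarantee does not require the deployed model to converge.

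**Stable algorithms.** Stability under a change of one sample is classical [6], and its statistical cost is studied in [8]. Lipschitz continuity in Wasserstein distance also controls arbitrarily small displacements of the data, which a ridge penalty alone cannot do for nonsmooth losses. Our lower bounds average over a hypercube in the manner of Assouad [3].

**Smoothing.** Our $\sqrt d$ upper bound uses a known device, the average of randomly perturbed minimizers [1], which is a relative of the functional Steiner point [17]. Lasry–Lions regularization [14] is dimension-free, but it takes an infimum over the data that need not preserve convexity in the parameters. We build on the operation of adding a quadratic and taking a convex envelope [7, 18], and add the quadratic in the data alone. Our oracle bound borrows the hidden random direction that Kornowski and Shamir [13] use to prove the hardness of smoothing nonconvex functions.

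## 2 Framework and main definitions

The parameter space $\Theta$ is the unit ball of $\mathbb R^d$, and all norms are Euclidean. Instances lie in a closed set $\mathcal Z\subseteq\mathbb R^m$. Let $\mathcal P$ be the set of distributions on $\mathcal Z$ with a finite first moment, equipped with the Wasserstein distance $W_1$. We write $\delta_z$ for a point mass.

Losses $\ell(z;\theta)$ are Lipschitz in each argument. The risk and the excess risk are
$$R_P(\theta)=\mathbb E_{Z\sim P}\,\ell(Z;\theta),\qquad \operatorname{exc}(\theta,P)=R_P(\theta)-\min_\Theta R_P .$$

Following [16], a map $\mathcal D:\Theta\to\mathcal P$ is $\varepsilon$-sensitive if $W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\varepsilon\|\theta-\theta'\|$ for all $\theta,\theta'$. The *stability gap* of $\theta$ is $\operatorname{gap}(\theta)=\operatorname{exc}(\theta,\mathcal D(\theta))$. It vanishes exactly when $\theta$ is performatively stable.

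### 2.1 Convergent procedures

**Definition 2.1 (procedures and rules).** A *procedure* chooses $\theta_t\in\Theta$ as a function of the distributions $P_0,\dots,P_{t-1}$ seen so far and a random seed. A *training rule* is a map $A:\mathcal P\to\Theta$. Retraining with $A$ is the procedure $\theta_{t+1}=A(P_t)$.

A procedure may know $\ell$ and $\varepsilon$. It may store all past data, use momentum or decaying step sizes, and draw samples with its seed.

**Definition 2.2 ($\varepsilon$-convergence).** A procedure is *$\varepsilon$-convergent* if every $\varepsilon$-sensitive map $\mathcal D$ has a point $\theta_\infty(\mathcal D)$ with the following property. For every $T\ge0$ and all $P_0,\dots,P_{T-1}$, if $P_t=\mathcal D(\theta_t)$ for $t\ge T$, then $\theta_t\to\theta_\infty(\mathcal D)$ almost surely.

In words, the model settles, and a temporary disturbance of the data leaves no permanent trace. This is the guarantee that [16] proves for repeated risk minimization and repeated gradient descent. We write $\theta_\infty(P)$ when $\mathcal D$ is the constant map $P$.

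### 2.2 The price of convergence

**Definition 2.3 (price of convergence).** The price of convergence of a loss is
$$\Delta(\ell,\varepsilon)=\inf_{\varepsilon\text{-convergent procedures}}\ \ \sup_{\varepsilon\text{-sensitive }\mathcal D}\ \operatorname{gap}\big(\theta_\infty(\mathcal D)\big).$$

**Example 2.4 (linear loss).** Let $\ell(z;\theta)=z\theta$ with $\mathcal Z=\Theta=[-1,1]$, and let $\varepsilon\le1$. Under $\mathcal D(\theta)=\delta_{\varepsilon\theta}$, exact risk minimization alternates between $1$ and $-1$ [16, Proposition 3.6]. The constant rule $A\equiv0$ converges, but its gap can be $1$. We will see that the price is exactly $\varepsilon/4$.

**Remark 2.5.** Some restriction on history is needed for the question to be meaningful. For a convex loss, a procedure could otherwise survey $\mathcal D$ on a fine grid, pick a nearly stable point, and never look at data again. One can exclude this as in Definition 2.2. One can instead allow only training rules and let the limit depend on the starting point. Theorem 3.1 shows that the two choices give the same price.

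## 3 What it costs to make retraining converge

We first reduce the price to a static quantity. We then construct a surrogate for nonsmooth losses and use it to prove the main result.

### 3.1 Assumptions

For $\gamma\in[0,\frac12]$ and $\beta\in[1,\infty]$, let $\mathcal L(d,\gamma,\beta)$ be the class of losses, on any instance space of any dimension $m$, that satisfy the following conditions.

- *(Lipschitz continuity)* $\ell$ is $1$-Lipschitz in $z$ and in $\theta$.
- *(convexity)* $\ell(z;\theta)-\frac\gamma2\|\theta\|^2$ is convex in $\theta$.
- *(joint smoothness)* $\nabla_\theta\ell$ is $\beta$-Lipschitz in $z$ and in $\theta$. For $\beta=\infty$ this condition is dropped.

The first condition fixes units. With Lipschitz constants $L_z,L_\theta$ and a ball of radius $R$, rescaling replaces $\varepsilon$ by $L_z\varepsilon/L_\theta$ and measures risk in units of $L_\theta R$. A positive number divided by zero is read as $+\infty$.

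### 3.2 Lipschitz training rules

A rule is *$K$-Lipschitz* if $\|A(P)-A(Q)\|\le K\,W_1(P,Q)$ for all $P,Q$. The next theorem does not use convexity.

**Theorem 3.1.** *For every $\varepsilon>0$, the following hold.*

*(a) If a procedure is $\varepsilon$-convergent, then $P\mapsto\theta_\infty(P)$ is $(1/\varepsilon)$-Lipschitz.*

*(b) If the iterates $\theta_{t+1}=A(\mathcal D(\theta_t))$ converge for every $\theta_0$ and every $\varepsilon$-sensitive $\mathcal D$, then $A$ is $(1/\varepsilon)$-Lipschitz.*

*(c) If $A$ is $K$-Lipschitz with $K\varepsilon<1$, then retraining with $A$ is $\varepsilon$-convergent, with contraction factor $K\varepsilon$.*

*Consequently,*
$$\Delta(\ell,\varepsilon)=\inf_{A\ (1/\varepsilon)\text{-Lipschitz}}\ \sup_{P\in\mathcal P}\ \operatorname{exc}(A(P),P).\tag{1}$$

*Proof sketch.* Suppose the limits under $P$ and $Q$ are too far apart. Then some $\varepsilon$-sensitive map equals $P$ near the first limit and $Q$ near the second. A procedure that has seen $P$ for long enough stays near the first limit, so it keeps seeing $P$. The same holds for $Q$, and the map has two limits. Exchanging $P$ and $Q$ in the construction makes a training rule cycle. The full proof is in Appendix B.1. ∎

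**Example 2.4 (continued).** The rule that clips $-\mathbb E_PZ/\varepsilon$ to $[-1,1]$ is $(1/\varepsilon)$-Lipschitz. With $\mu=|\mathbb E_PZ|$, its excess risk is $\mu(1-\mu/\varepsilon)_+\le\varepsilon/4$. Conversely, the outputs of any $(1/\varepsilon)$-Lipschitz rule on $\delta_{\varepsilon/2}$ and $\delta_{-\varepsilon/2}$ differ by at most $1$. The two excess risks therefore sum to at least $\varepsilon/2$, and $\Delta(\ell,\varepsilon)=\varepsilon/4$.

### 3.3 Smoothing a loss in the data

Regularized risk minimization is a Lipschitz rule when $\nabla_\theta\ell$ is Lipschitz in the data. Every convex Lipschitz loss is close to a convex loss with this property, with constants that depend on neither $d$ nor $m$.

**Theorem 3.2.** *Let $\ell$ be convex in $\theta$ and $L$-Lipschitz in each argument. For every $\eta>0$ there is a loss $\ell_\eta$ that is convex in $\theta$, is $(L^2/\eta)$-jointly smooth, and satisfies $\ell-\eta\le\ell_\eta\le\ell$.*

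*Proof.* Dividing $\ell$ and $\eta$ by $L$, we may assume $L=1$. Define
$$\ell_\eta(z;\theta)=\inf_{(W,\Phi)}\ \mathbb E\,\ell(W;\Phi)+\frac1{2\eta}\Big(\mathbb E\|W-z\|^2+\|\mathbb EW-z\|^2+\|\mathbb E\Phi-\theta\|^2\Big),\tag{2}$$
where $(W,\Phi)$ ranges over finitely supported random elements of $\mathcal Z\times\Theta$.

*Approximation.* Taking $(W,\Phi)=(z,\theta)$ gives $\ell_\eta\le\ell$. For any $(W,\Phi)$, Lipschitz continuity and Jensen's inequality give
$$\mathbb E\,\ell(W;\Phi)\ge\mathbb E\,\ell(z;\Phi)-\mathbb E\|W-z\|\ge\ell(z;\theta)-\|\mathbb E\Phi-\theta\|-\mathbb E\|W-z\|.$$
Applying $t^2/(2\eta)-t\ge-\eta/2$ twice yields $\ell_\eta\ge\ell-\eta$.

*Convexity.* Let $H(w,\varphi)$ be the infimum of $\mathbb E[\eta\,\ell(W;\Phi)+\frac12\|W\|^2]$ over all $(W,\Phi)$ with mean $(w,\varphi)$. This is the convex envelope of a function that is bounded below, so it is proper and convex. Let
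$$M(y)=\inf_x\ H(x)+\tfrac12\|x-y\|^2$$
be its Moreau envelope on $\mathbb R^{m+d}$. Replacing $H$ by its closure does not change $M$. Hence $M$ is convex and differentiable, and its gradient is firmly nonexpansive [5, Chapter 12]:
$$\|\nabla M(y)-\nabla M(y')\|^2\le\langle\nabla M(y)-\nabla M(y'),\,y-y'\rangle.\tag{3}$$
Expanding squares gives
$$\tfrac12\mathbb E\|W-z\|^2+\tfrac12\|\mathbb EW-z\|^2=\tfrac12\mathbb E\|W\|^2+\tfrac12\|\mathbb EW-2z\|^2-\|z\|^2 .$$
Therefore $\eta\,\ell_\eta(z;\theta)=M(2z,\theta)-\|z\|^2$, which is convex in $\theta$.

*Smoothness.* By (3), $\nabla_\theta\ell_\eta$ is $(1/\eta)$-Lipschitz in $\theta$. For the dependence on $z$, write $\nabla M(2z,\theta)-\nabla M(2z',\theta)=(u,v)\in\mathbb R^m\times\mathbb R^d$. By (3),
$$\|u\|^2+\|v\|^2\le2\langle u,z-z'\rangle\le\|u\|^2+\|z-z'\|^2 .$$
Thus $\|\nabla_\theta\ell_\eta(z;\theta)-\nabla_\theta\ell_\eta(z';\theta)\|=\|v\|/\eta\le\|z-z'\|/\eta$. ∎

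### 3.4 The worst-case price

**Theorem 3.3.** *Let $\varepsilon\in(0,1]$, and let $\Delta^*$ be the supremum of $\Delta(\ell,\varepsilon)$ over $\ell\in\mathcal L(d,\gamma,\beta)$. Put*
$$b=\min\Big\{\beta,\sqrt d,\frac1{\sqrt\varepsilon}\Big\},\qquad\Psi=\min\Big\{b\varepsilon,\frac{b^2\varepsilon^2}\gamma\Big\},\qquad\tau=1-\frac\gamma{\beta\varepsilon}.$$

*(a) If $\varepsilon\le\gamma/\beta$, then $\Delta^*=0$.*

*(b) If $\varepsilon>\gamma/\beta$, then $2^{-13}\tau^4\,\Psi\le\Delta^*\le4\Psi$.*

*In particular, $\Delta^*=\Theta(\Psi)$ whenever $\varepsilon\ge2\gamma/\beta$.*

Part (a) is the contraction theorem of [16], combined with (1). Part (b) shows that no procedure improves on their threshold. For nonsmooth losses $\tau=1$, and the price has the following order.

| | convex | $\gamma$-strongly convex |
|---|---|---|
| $d\le1/\varepsilon$ | $\sqrt d\,\varepsilon$ | $\min\{\sqrt d\,\varepsilon,\ d\varepsilon^2/\gamma\}$ |
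| $d\ge1/\varepsilon$ | $\sqrt\varepsilon$ | $\min\{\sqrt\varepsilon,\ \varepsilon/\gamma\}$ |

*Proof sketch.* Each term in $b$ corresponds to a training rule. For $b=\beta$, add a ridge penalty. For $b=\sqrt d$, average the minimizers of randomly tilted risks. For $b=1/\sqrt\varepsilon$, add a ridge penalty to the surrogate (2).

For the lower bound, we use about $b^2$ small groups, each of which determines one coordinate of the optimal model. Each group has mass below $\varepsilon/2$. Moving a group changes the distribution so little that a $(1/\varepsilon)$-Lipschitz rule can follow only part of the way. The errors add up over the groups. The full proof is in Appendix B.2. ∎

**Remark 3.4.** Tuning the three rules for sensitivity $2\varepsilon$ gives a gap of at most $16\Psi$ and contraction factor $\frac12$. If the rule sees an empirical distribution $\widehat P_t$ in place of $\mathcal D(\theta_t)$, the triangle inequality gives
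$$\|\theta_{t+1}-\theta_\infty\|\le\tfrac12\|\theta_t-\theta_\infty\|+\tfrac1{2\varepsilon}W_1(\widehat P_t,\mathcal D(\theta_t)).$$
So the limit is unchanged whenever the sampling error tends to zero.

Convexity cannot be removed from the theorem.

**Proposition 3.5.** *The smooth loss $\ell(z;\theta)=\frac14(1-\theta^2)-\frac12z\theta$ on $\mathcal Z=\Theta=[-1,1]$ has $\Delta(\ell,\varepsilon)\ge\frac14$ for every $\varepsilon>0$.*

*Proof.* The minimal loss at $z$ is $-|z|/2$. For a Lipschitz rule, $z\mapsto A(\delta_z)$ is continuous. If it vanishes somewhere, the excess risk there is at least $\frac14$. Otherwise it has a constant sign $s$. At $z=-s$ its loss is then nonnegative, so its excess risk is at least $\frac12$. Now apply (1). ∎

### 3.5 Oracle analysis

The ridge rule and the averaging rule use the loss only at the observed instances. The surrogate (2) searches over other instances as well. We show that for general losses an exponentially long search is unavoidable.

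Let $\mathcal Z=\mathbb R^m$, and suppose that each $\ell\in\mathcal L(d,0,\infty)$ on this space is assigned a $(1/\varepsilon)$-Lipschitz rule $A_\ell$. An *$N$-query evaluator* is a randomized algorithm that takes an input $z$ and makes at most $N$ adaptive queries $z'$. Each query is answered with the entire function $\ell(z';\cdot)$. For every $\ell$ and $z$, the output must be a point of $\Theta$ at expected distance at most $1/(8\sqrt d)$ from $A_\ell(\delta_z)$.

**Theorem 3.6.** *Let $\varepsilon\in(0,1]$. If there is an $N$-query evaluator with*
$$N\le\frac1{16\sqrt d}\exp\Big(\frac{m\varepsilon^2}{1152\,d}\Big),$$
*then $\operatorname{exc}(A_\ell(\delta_z),\delta_z)\ge\frac1{200}\min\{1,\sqrt d\,\varepsilon\}$ for some $\ell$ and $z$.*

The proof is in Appendix B.3. The averaging rule matches this bound with one query. So when $d\gg1/\varepsilon$, rules that attain the rate $\sqrt\varepsilon$ for all losses need a number of queries exponential in $m$.

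## 4 Relating the price to performative optimality

A learner may care about the performative risk $\mathrm{PR}(\theta)=R_{\mathcal D(\theta)}(\theta)$ more than about stability. Define $\Delta_{\mathrm{PO}}(\ell,\varepsilon)$ as in Definition 2.3, with the gap replaced by $\mathrm{PR}(\theta_\infty)-\min_\Theta\mathrm{PR}$.

**Theorem 4.1.** *For $\ell\in\mathcal L(d,\gamma,\beta)$,*
$$\Delta(\ell,\varepsilon)\le\Delta_{\mathrm{PO}}(\ell,\varepsilon)\le2\Delta(\ell,\varepsilon)+\min\{2\varepsilon,\ \varepsilon^2/\gamma\}.$$
*Hence the worst-case value of $\Delta_{\mathrm{PO}}$ is also $\Theta(\Psi)$ for $2\gamma/\beta\le\varepsilon\le1$.*

The proof is in Appendix B.4. For nonsmooth convex losses in high dimension, the excess performative risk of an exactly stable point is at most $2\varepsilon$. The cost of guaranteeing convergence, of order $\sqrt\varepsilon$, is much larger.

## 5 A case study in support vector machines

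We return to the lender. Let $\ell_{\mathrm h}((x,y);\theta)=(1-y\langle x,\theta\rangle)_+$, with $\|x\|\le4$ and $y\in\{\pm1\}$.

### 5.1 Exact and approximate convergence

The lender might accept a model that only settles approximately. A procedure is *$\varepsilon$-convergent with tolerance $\rho$* if Definition 2.2 holds with convergence replaced by $\limsup_t\|\theta_t-\theta_\infty(\mathcal D)\|\le\rho$.

The cost of such a procedure is the least $c$ for which $\limsup_t\operatorname{gap}(\theta_t)\le c$ almost surely in all the runs of Definition 2.2. Let $\Delta_\rho$ be the infimum of this cost. Since the gap is continuous, $\Delta_0=\Delta$.

**Theorem 5.1.** *For $d\ge2$, $0<\varepsilon\le\frac13$ and $0\le\rho\le\frac1{24}$,*
$$\Delta_\rho(\ell_{\mathrm h},\varepsilon)=\Theta\Big(\varepsilon\cdot\min\Big\{\sqrt d,\ \frac1{\sqrt\varepsilon},\ \frac1\rho\Big\}\Big).$$

The proof is in Appendix B.5. Up to constants, the hinge loss is thus as costly as any convex Lipschitz loss. A tolerance of $\rho$ plays the role of smoothness $1/\rho$. In the hard instances only features move and labels stay fixed, as in strategic classification.

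### 5.2 An optimal method in high dimension

For the hinge loss, a familiar surrogate can replace (2). Let $\phi$ vanish on $(-\infty,0]$ and have derivative $\min\{t/\eta,1\}$ at $t>0$. Then $t_+-\eta/2\le\phi(t)\le t_+$. The map $(x,y)\mapsto yx$ is $5$-Lipschitz, so the $\theta$-gradient of $\phi(1-y\langle x,\theta\rangle)$ is $5(1+4/\eta)$-Lipschitz in $(x,y)$.

Take $\eta=\sqrt\varepsilon$ and add the penalty $15\sqrt\varepsilon\,\|\theta\|^2$. By Lemma A.1, repeated risk minimization on this loss contracts with factor $\frac56$. Its limit has gap at most $16\sqrt\varepsilon$ for the hinge loss. When $d\ge1/\varepsilon$, no $\varepsilon$-convergent procedure does better by more than a constant factor.

## 6 Discussion and Future Work

A procedure that converges under all weak feedback must respond to its data in a Lipschitz way, even when no feedback is present. This constraint accounts for the whole price of convergence. In the hard instances the error falls on groups of mass below $\varepsilon$, which suggests studying its consequences for fairness.

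Our bounds leave one regime open. They show that the price becomes positive exactly when $\varepsilon$ exceeds $\gamma/\beta$, but they do not determine its order as $\tau\to0$. We have also not optimized the constants.

The lower bounds are worst-case over all $\varepsilon$-sensitive maps. It would be useful to know the price when the data come from agents who best respond under a given family of costs. Theorem 3.2 relies on the Euclidean geometry of the data, and the price under other metrics is a further question.

## A Auxiliary lemmas

We use two consequences of Kantorovich–Rubinstein duality. First, $|\mathbb E_Pf-\mathbb E_Qf|\le L\,W_1(P,Q)$ for every $L$-Lipschitz $f$. Second, the mixtures $P_\lambda=(1-\lambda)P+\lambda Q$ satisfy $W_1(P_\lambda,P_{\lambda'})=|\lambda-\lambda'|\,W_1(P,Q)$.

**Lemma A.1** ([16], proof of Theorem 3.5). *Let $g(z;\theta)$ be jointly smooth and $\mu$-strongly convex in $\theta$, with $\nabla_\theta g$ being $B$-Lipschitz in $z$. Then the rule $P\mapsto\arg\min_\Theta\mathbb E_P\,g(Z;\cdot)$ is $(B/\mu)$-Lipschitz.*

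*Proof.* Let $\theta$ and $\theta'$ be the minimizers for $P$ and $Q$. Strong convexity and the two first-order optimality conditions give
$$\mu\|\theta-\theta'\|^2\le\big\langle\mathbb E_P\nabla_\theta g(Z;\theta')-\mathbb E_Q\nabla_\theta g(Z;\theta'),\ \theta'-\theta\big\rangle\le B\,W_1(P,Q)\,\|\theta-\theta'\|.\qquad∎$$

Two sign vectors are *neighbors* if they differ in exactly one coordinate.

**Lemma A.2.** *Let $k\le d$. Suppose the vectors $v_s\in\mathbb R^d$, indexed by $s\in\{\pm1\}^k$, satisfy $\|v_s-v_{s'}\|\le2u$ for all neighbors $s,s'$. Then $\mathbb E[s_i(v_s)_i]\le u$ for each $i\le k$, where $s$ is uniform.*

*Proof.* Pair each $s$ with the neighbor $s'$ that differs in coordinate $i$. The two terms sum to $s_i(v_s-v_{s'})_i\le2u$. ∎

**Lemma A.3** ([4], Lemma 2.2). *If $v$ is uniform on the unit sphere of $\mathbb R^m$ and $e$ is a unit vector, then $\Pr[\langle v,e\rangle\ge t]\le e^{-mt^2/2}$ for $0\le t<1$.*

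## B Proofs of main results

### B.1 Proof of Theorem 3.1

**Proof of (a).** For later use we allow a tolerance $\rho\ge0$, as in Section 5.1, and prove
$$\|\theta_\infty(P)-\theta_\infty(Q)\|\le W_1(P,Q)/\varepsilon+4\rho.\tag{4}$$

Write $p=\theta_\infty(P)$, $q=\theta_\infty(Q)$ and $r=\|p-q\|$, and suppose that (4) fails. Choose $\sigma>\rho$ with $r-2\sigma>W_1(P,Q)/\varepsilon$. Let $\lambda(\theta)$ be $(\|\theta-p\|-\sigma)/(r-2\sigma)$ clipped to $[0,1]$, and set
$$\mathcal D(\theta)=(1-\lambda(\theta))P+\lambda(\theta)Q.$$
This map is $\varepsilon$-sensitive. It equals $P$ within distance $\sigma$ of $p$, and it equals $Q$ within distance $\sigma$ of $q$.

Run the procedure with $P_t=P$ for all $t$. Almost surely $\limsup_t\|\theta_t-p\|\le\rho<\sigma$. So for some fixed $T$, the event that $\|\theta_t-p\|\le\sigma$ for all $t\ge T$ has positive probability.

Now run the procedure with the same seed on $T$ copies of $P$, followed by data from $\mathcal D$. On that event the two runs coincide, by induction on $t$. One sequence is therefore asymptotically within $\rho$ of both $p$ and $\theta_\infty(\mathcal D)$, which gives $\|p-\theta_\infty(\mathcal D)\|\le2\rho$.

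The same argument gives $\|q-\theta_\infty(\mathcal D)\|\le2\rho$. Thus $r\le4\rho$, a contradiction.

**Proof of (b).** Suppose $r=\|A(P)-A(Q)\|>W_1(P,Q)/\varepsilon$. Let $\lambda(\theta)=\min\{1,\|\theta-A(P)\|/r\}$ and $\mathcal D=(1-\lambda)Q+\lambda P$. This map is $\varepsilon$-sensitive, with $\mathcal D(A(P))=Q$ and $\mathcal D(A(Q))=P$. Started from $A(P)$, the iterates alternate between $A(P)$ and $A(Q)$.

**Proof of (c).** The map $A\circ\mathcal D$ is a contraction of $\Theta$ with factor $K\varepsilon$, so Banach's fixed-point theorem applies. An initial history only changes the starting point.

**Proof of (1).** Constant maps are $\varepsilon$-sensitive, so (a) shows that $\Delta$ is at least the right side.

Conversely, let $A$ be $(1/\varepsilon)$-Lipschitz and put $A'=(1-\eta)A$ with $\eta\in(0,1)$. By (c), retraining with $A'$ is $\varepsilon$-convergent. Its limit satisfies $\theta_\infty=A'(P)$ for $P=\mathcal D(\theta_\infty)$. Its gap is therefore at most $\operatorname{exc}(A(P),P)+L\eta$, where $L$ is the Lipschitz constant of $\ell$ in $\theta$. Let $\eta\to0$. ∎

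### B.2 Proof of Theorem 3.3

If $\varepsilon\le\gamma/\beta$, exact risk minimization is $(1/\varepsilon)$-Lipschitz by Lemma A.1. This proves (a), by (1).

**Upper bound in (b).** For each possible value of $b$, we give a $(1/\varepsilon)$-Lipschitz rule with excess risk at most $4\Psi$. Let $\theta^*$ be a minimizer of $R_P$.

*Case 1: $b=\beta$.* Minimize $R_P(\theta)+\frac\alpha2\|\theta\|^2$ with $\alpha=\beta\varepsilon$. This rule is $(1/\varepsilon)$-Lipschitz by Lemma A.1. Let $\theta$ be its output and $r=\|\theta-\theta^*\|$. Strong convexity of the penalized risk gives
$$\operatorname{exc}(\theta,P)\le\tfrac\alpha2\big(\|\theta^*\|^2-\|\theta\|^2\big)-\tfrac\gamma2r^2\le\min\Big\{\frac\alpha2,\ \alpha r-\frac\gamma2r^2\Big\}\le\min\Big\{\frac{\beta\varepsilon}2,\ \frac{\beta^2\varepsilon^2}{2\gamma}\Big\}.$$

*Case 2: $b=\sqrt d$.* Let $R_P^*(u)=\max_{\theta\in\Theta}\,\langle u,\theta\rangle-R_P(\theta)$. This function is convex and $1$-Lipschitz. For almost every $u$, the maximizer $\theta_P(u)$ is unique and equals $\nabla R_P^*(u)$. With $\xi\sim\mathcal N(0,I_d)$, define
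$$A(P)=\mathbb E\,\theta_P(\varepsilon\xi)=\frac1\varepsilon\,\mathbb E\big[\xi\,R_P^*(\varepsilon\xi)\big].$$
The second equality is Gaussian integration by parts.

We have $|R_P^*-R_Q^*|\le\sup_\Theta|R_P-R_Q|\le W_1(P,Q)$. So for every unit vector $e$,
$$\langle e,A(P)-A(Q)\rangle\le\frac{W_1(P,Q)}\varepsilon\,\mathbb E|\langle e,\xi\rangle|\le\frac{W_1(P,Q)}\varepsilon .$$

Optimality of $\theta_P(u)$ gives
$$\operatorname{exc}(\theta_P(u),P)\le\langle u,\theta_P(u)-\theta^*\rangle-\tfrac\gamma2\|\theta_P(u)-\theta^*\|^2 .$$
The right side is at most $\|u\|-\langle u,\theta^*\rangle$, and it is also at most $\|u\|^2/(2\gamma)$. Set $u=\varepsilon\xi$ and apply Jensen's inequality. This yields $\operatorname{exc}(A(P),P)\le\min\{\sqrt d\,\varepsilon,\ d\varepsilon^2/(2\gamma)\}$.

*Case 3: $b=1/\sqrt\varepsilon$.* The loss $\ell^\circ=\ell-\frac\gamma2\|\theta\|^2$ is convex in $\theta$ and $2$-Lipschitz in each argument. Let $\ell^\circ_\eta$ be its surrogate from Theorem 3.2, and minimize the risk of
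$$g=\ell^\circ_\eta+\tfrac{\gamma+\alpha}2\|\theta\|^2 .$$
Since $\ell-\eta\le g\le\ell+\alpha/2$, the excess risk is at most $\eta+\alpha/2$. By Lemma A.1, the rule is $(1/\varepsilon)$-Lipschitz if $\eta(\gamma+\alpha)\ge4\varepsilon$.

The choice $\eta=\alpha=2\sqrt\varepsilon$ gives excess risk $3\sqrt\varepsilon$. If $\gamma>0$, the choice $\eta=4\varepsilon/\gamma$, $\alpha=0$ gives $4\varepsilon/\gamma$. The smaller of the two is at most $4\Psi$.

**Lower bound in (b).** Assume $\beta<\infty$. The case $\beta=\infty$ follows by letting $\beta\to\infty$, because the classes grow with $\beta$.

*The loss.* Let $h$ be the even convex function with $h(0)=0$ whose derivative $h'(u)$ is $\beta u/2$ clipped to $[-\frac14,\frac14]$. On $\mathcal Z=\{0,e_1,\dots,e_d\}\times\mathbb R$, define
$$\ell((x,y);\theta)=h(\langle x,\theta\rangle-2y)+\tfrac\gamma2\|\theta\|^2 .$$
Its Lipschitz constants are at most $\frac14+\gamma\le1$ in $\theta$ and $\sqrt5/4\le1$ in $z$. Its gradient is Lipschitz in $\theta$ with constant $\beta/2+\gamma\le\beta$.

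For instances with the same $x$, the gradients differ by at most $\beta|y-y'|$. Instances with different $x$ are at distance at least $1$, and their gradients differ by at most $\frac12$. Hence $\ell\in\mathcal L(d,\gamma,\beta)$.

*The distributions.* Put
$$k=\lfloor b^2\rfloor,\qquad a=\tfrac14\min\{1/\sqrt k,\ \varepsilon/\gamma\},\qquad w=\varepsilon\tau/2 .$$
Then $b^2/2\le k\le d$, $kw\le\frac12$, $\gamma a\le\varepsilon/4$ and $\beta a\ge\frac14$.

For $s\in\{\pm1\}^k$, let $P_s$ put mass $w$ on each point $(e_i,as_i/2)$ with $i\le k$, and the remaining mass on $(0,0)$. Then
$$R_{P_s}(\theta)=\sum_{i\le k}f(s_i\theta_i)+\frac\gamma2\sum_{i>k}\theta_i^2,\qquad f(u)=w\,h(u-a)+\frac\gamma2u^2 .$$
Neighbors satisfy $W_1(P_s,P_{s'})\le wa$. For any $(1/\varepsilon)$-Lipschitz rule $A$, Lemma A.2 therefore gives
$$\mathbb E\big[s_iA(P_s)_i\big]\le u_0,\qquad u_0=a\tau/4 .$$

*The excess risk.* Let $u_1=(1+\tau/2)u_0$, so that $u_1\le3a\tau/8$. For $u\le u_1$,
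$$-f'(u)\ge\frac\tau4\Big[\min\Big\{\varepsilon\beta a\Big(1-\frac{3\tau}8\Big),\ \frac\varepsilon2\Big\}-\gamma a\Big(1+\frac\tau2\Big)\Big].$$
If the first term attains the minimum, substitute $\gamma=(1-\tau)\varepsilon\beta$. The bracket is then at least $\varepsilon\beta a\tau/8\ge\varepsilon\tau/32$. If the second term attains it, the bracket is at least $\varepsilon/2-3\varepsilon/8=\varepsilon/8$.

In both cases $-f'\ge\varepsilon\tau^2/128$ on $(-\infty,u_1]$. Since $u_1-u_0=a\tau^2/8$, we get $f(u_0)-f(u_1)\ge a\varepsilon\tau^4/1024$.

Jensen's inequality and the monotonicity of $f$ on $(-\infty,u_1]$ give $\mathbb E\,R_{P_s}(A(P_s))\ge kf(u_0)$. The point $(u_1s,0)$ lies in $\Theta$ and has risk $kf(u_1)$. Hence
$$\mathbb E\operatorname{exc}(A(P_s),P_s)\ge\frac{ka\varepsilon\tau^4}{1024}=2^{-12}\tau^4\min\Big\{\sqrt k\,\varepsilon,\ \frac{k\varepsilon^2}\gamma\Big\}\ge2^{-13}\tau^4\,\Psi .$$
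The claim follows from (1). ∎

### B.3 Proof of Theorem 3.6

Put $k=\min\{d,\lfloor\varepsilon^{-2}\rfloor\}$, $a=1/\sqrt k$, $w=\varepsilon/48$ and $r=\varepsilon a/12$. For $s\in\{\pm1\}^k$ and $u\in\mathbb R^m$, define
$$F_s(\theta)=w\sum_{i\le k}|\theta_i-as_i|,\qquad\ell_{s,u}(z;\theta)=(1-\|z-u\|)_+\,F_s(\theta).$$
The function $F_s$ is Lipschitz with constant $w\sqrt k\le\frac1{48}$. On $\Theta$ it has minimum $0$ and is at most $\frac1{24}$. Thus $\ell_{s,u}\in\mathcal L(d,0,\infty)$. Neighbors satisfy $|F_s-F_{s'}|\le2wa=r/2$.

Let $T_s(u)$ be the evaluator's output on the loss $\ell_{s,u}$ and the input $u$. Draw $u\sim\mathcal N(0,I_m)$ and let $M_s=\mathbb E\,T_s(u)$. We claim that neighbors satisfy $\|M_s-M_{s'}\|\le a$.

*Gluing two losses.* Let $v$ be an independent uniform unit vector and let $u'=u+3rv$. Let $\lambda(z)$ be $\langle v,z-u\rangle/r-1$ clipped to $[0,1]$, and set
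$$\ell^\sharp=(1-\lambda)\,\ell_{s,u}+\lambda\,\ell_{s',u'} .$$
The two losses differ by at most $r/2+3r/24=5r/8$, and $\lambda$ is $(1/r)$-Lipschitz. So $\ell^\sharp$ is Lipschitz in $z$ with constant $\frac1{24}+\frac58<1$, and it belongs to $\mathcal L(d,0,\infty)$.

Let $T$ and $T'$ be the evaluator's outputs on $\ell^\sharp$ with inputs $u$ and $u'$. Since $A_{\ell^\sharp}$ is $(1/\varepsilon)$-Lipschitz,
$$\|\mathbb ET-\mathbb ET'\|\le\frac{3r}\varepsilon+\frac2{8\sqrt d}\le\frac a2 .$$

*The view from $u$.* We have $\ell^\sharp(z;\cdot)=\ell_{s,u}(z;\cdot)$ unless $\|z-u\|\le2$ and $\langle v,z-u\rangle>r$. The queries made in computing $T_s(u)$ are independent of $v$. By Lemma A.3, the probability that one of them is exceptional is at most $Ne^{-mr^2/8}\le a/16$. If none is, the two runs with the same seed give $T=T_s(u)$. As $\Theta$ has diameter $2$, it follows that $\|\mathbb ET-M_s\|\le a/8$.

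*The view from $u'$.* Likewise, $\ell^\sharp(z;\cdot)=\ell_{s',u'}(z;\cdot)$ unless $\|z-u'\|\le2$ and $\langle v,z-u'\rangle<-r$. The output $T'$ is a function of $(u',v)$ and the seed. If $u'$ were standard normal and independent of $v$, the previous argument would give $\|\mathbb ET'-M_{s'}\|\le a/8$.

By Pinsker's inequality, the true law of $(u',v)$ is within total variation distance $3r/2\le a/8$ of that product law. Hence $\|\mathbb ET'-M_{s'}\|\le3a/8$. Adding the three estimates proves the claim.

*Conclusion.* Lemma A.2 gives $\mathbb E[s_iT_s(u)_i]\le a/2$ for $i\le k$. Therefore $\mathbb E\,F_s(T_s(u))\ge w\sqrt k/2$. Fix $s$ and $u$ for which this inequality holds in expectation over the seed alone. By the accuracy of the evaluator,
$$F_s\big(A_{\ell_{s,u}}(\delta_u)\big)\ge w\sqrt k\Big(\frac12-\frac18\Big)=\frac{\sqrt k\,\varepsilon}{128}\ge\frac{\min\{1,\sqrt d\,\varepsilon\}}{200}.$$
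The left side is the excess risk on $\delta_u$. ∎

### B.4 Proof of Theorem 4.1

For a constant map, the excess performative risk equals the gap. The first inequality thus follows from Theorem 3.1(a) and (1).

For the second, fix $\theta$, put $P=\mathcal D(\theta)$, and let $\theta_{\mathrm{PO}}$ minimize the continuous function $\mathrm{PR}$. Sensitivity gives $\mathrm{PR}(\theta_{\mathrm{PO}})\ge R_P(\theta_{\mathrm{PO}})-\varepsilon\|\theta-\theta_{\mathrm{PO}}\|$. Hence
$$\mathrm{PR}(\theta)-\mathrm{PR}(\theta_{\mathrm{PO}})\le\operatorname{gap}(\theta)-\operatorname{exc}(\theta_{\mathrm{PO}},P)+\varepsilon\|\theta-\theta_{\mathrm{PO}}\|.\tag{5}$$
The right side is at most $\operatorname{gap}(\theta)+2\varepsilon$.

If $\gamma>0$ and $\theta^*$ minimizes $R_P$, then every $\varphi\in\Theta$ satisfies
$$\varepsilon\|\varphi-\theta^*\|\le\frac{\varepsilon^2}{2\gamma}+\frac\gamma2\|\varphi-\theta^*\|^2\le\frac{\varepsilon^2}{2\gamma}+\operatorname{exc}(\varphi,P).$$
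Applying this to $\theta$ and to $\theta_{\mathrm{PO}}$ bounds (5) by $2\operatorname{gap}(\theta)+\varepsilon^2/\gamma$.

Finally, $b\ge1$ implies $\min\{2\varepsilon,\varepsilon^2/\gamma\}\le2\Psi$. The last claim then follows from Theorem 3.3. ∎

### B.5 Proof of Theorem 5.1

**Upper bound.** We work with $\ell_{\mathrm h}/5$, which lies in $\mathcal L(d,0,\infty)$. Theorem 3.3 gives the bound $O(\min\{\sqrt d\,\varepsilon,\sqrt\varepsilon\})$. It remains to prove the bound $O(\varepsilon/\rho)$ for $\rho>0$.

Let $G(\theta)$ minimize $R_{\mathcal D(\theta)}+\frac\alpha2\|\cdot\|^2$ with $\alpha=2\varepsilon/\rho$, and set $\theta_{t+1}=G(\theta_t)$. Adding the strong convexity inequalities at $G(\theta)$ and $G(\theta')$ gives
$$\alpha\|G(\theta)-G(\theta')\|^2\le2\sup_\Theta|R_{\mathcal D(\theta)}-R_{\mathcal D(\theta')}|\le2\varepsilon\|\theta-\theta'\|.$$
So $G$ is continuous, and it has a fixed point by Brouwer's theorem.

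The distances $r_t$ from $\theta_t$ to this point satisfy $r_{t+1}\le\sqrt{\rho\,r_t}$. Hence $\limsup_t r_t\le\rho$ from any start. Moreover,
$$\operatorname{gap}(\theta_{t+1})\le\frac\alpha2+2\varepsilon\|\theta_{t+1}-\theta_t\|\le\frac\varepsilon\rho+4\varepsilon=O\Big(\frac\varepsilon\rho\Big).$$

**Lower bound.** Take a procedure with tolerance $\rho$ and cost $c$ for $\ell_{\mathrm h}$. For each $P$, choose a run on the constant map $P$ in which both almost sure guarantees hold. Let $B(P)$ be a cluster point of that run. Then $\operatorname{exc}(B(P),P)\le c$ and $\|B(P)-\theta_\infty(P)\|\le\rho$. By (4),
$$\|B(P)-B(Q)\|\le W_1(P,Q)/\varepsilon+6\rho.\tag{6}$$

Number the coordinates from $0$, and put
$$k=\Big\lfloor\min\Big\{d-1,\ \frac1{3\varepsilon},\ \frac1{(24\rho)^2}\Big\}\Big\rfloor\ge1,\qquad a=\frac1{2\sqrt k},\qquad w=\frac\varepsilon8 .$$
For $s\in\{\pm1\}^k$, let $P_s$ consist of:

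- mass $\frac14$ on each of $(2e_0,+1)$ and $(e_0,-1)$;
- mass $w$ on $\big(2(1+\sigma as_i)e_0-\sigma e_i,\ +1\big)$ for each $1\le i\le k$ and $\sigma\in\{\pm1\}$;
- the remaining mass on $(0,+1)$.

All feature vectors have norm at most $\sqrt{10}$. The first two atoms contribute $\frac38+\frac14|\theta_0-\frac12|$ to the risk, where $\theta_0$ now denotes coordinate $0$.

When $\theta_0=\frac12$, the two atoms with index $i$ contribute $w|\theta_i-as_i|$. The total contribution of these $2k$ atoms is Lipschitz in $\theta_0$ with constant $6kw\le\frac14$. It follows that the point $(\frac12,as,0)\in\Theta$ minimizes the risk, and that
$$\operatorname{exc}(\theta,P_s)\ge w\sum_{i=1}^k|\theta_i-as_i| .$$

Flipping one sign moves two atoms by $4a$ each. So neighbors satisfy $W_1(P_s,P_{s'})\le8aw=\varepsilon a$. Since $6\rho\le a/2$, inequality (6) and Lemma A.2 give $\mathbb E[s_iB(P_s)_i]\le3a/4$. Therefore
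$$c\ge\frac{kwa}4=\frac{\sqrt k\,\varepsilon}{64},$$
which is of the stated order. ∎
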